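# Excluded Middle from a Logic-Free Rewrite Rule: a Limit of Kuroda's Translation in the λΠ-Calculus Modulo Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traversié extended Kuroda's translation to higher-order theories with user-defined rewrite rules. The translated theory no longer declares the excluded middle. We show that it may still prove it. We construct one rewrite rule, with no logical symbol and with one variable of polymorphic type, from which intuitionistic higher-order logic derives the excluded middle. The rule is orthogonal, terminating, and valid in the two-valued model. Consequently, every sort-preserving theory morphism from this theory to an extension of intuitionistic higher-order logic has a classical target. We then consider simply typed theories whose rules are orthogonal and have logic-free first-order left-hand sides. There, Kuroda's translation can still create the excluded middle, but a Kolmogorov-style variant always yields the disjunction and existence properties.

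## 1 Introduction

In the λΠ-calculus modulo theory [CD07], and in its implementation Dedukti, a theory consists of typed constants and rewrite rules. One use of this framework is to move proofs from classical proof assistants to intuitionistic ones. This calls for a translation that removes the excluded middle and also acts on rewrite rules.

Brown and Rizkallah [BR14] extended Kuroda's double-negation translation [Kur51] to higher-order logic. Traversié studied its interaction with extensionality [Tra24b], generalized it to monad operators [Tra25], and adapted it to the λΠ-calculus modulo theory [Tra24a]. In the last setting, a classical theory $\mathcal T$ is mapped to a theory $\mathcal T^{Ku}$ that does not declare the excluded middle. Three properties are desirable:

1. every proof of $A$ in $\mathcal T$ gives a proof of $A^{Ku}$ in $\mathcal T^{Ku}$,
2. every proof of $A^{Ku}$ in $\mathcal T^{Ku}$ gives a proof of $A$ in $\mathcal T$,
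3. $\mathcal T^{Ku}$ is constructive, or at least does not prove the excluded middle.

Property 1 is Theorem 1 of [Tra24a]. Property 2 is its Theorem 2, stated under an assumption that follows from extensionality. Property 3 is not examined there, although without it the translation eliminates nothing.

It is known that a confluent and terminating rule can hide a logical principle [DW03, Her05]. In those examples the principle is written in the rule with connectives and quantifiers, so a translation can act on it. One might therefore hope to obtain Property 3 by placing the double negations better.

**Contribution.** We show that no placement works for all theories. Consider two new constants $a$ and $Z$, and the rule

$$Z\ a\ G\ k\ f\ x\ \hookrightarrow\ G\ o\ \Big(\lambda y.\ k\ y\ (f\,(f\,(f\,x)))\ \big(G\ o\ (\lambda y.\ k\ y\ (f\,x)\ (Z\ y\ G\ k\ f\ x))\big)\Big). \tag{$*$}$$

Here $o$ is the sort of propositions, and the variable $G$ has the polymorphic type of a quantifier, as the definitions of [Tra24a] allow.

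- The rule $(*)$ is orthogonal, terminating on well-typed terms, and valid in the two-valued model. Intuitionistically, it implies the excluded middle and propositional extensionality. Five more rules of the same shape give functional extensionality, choice and infinity (Theorem 1).
- A theory morphism that preserves the sorts cannot send $(*)$ into an extension of intuitionistic higher-order logic, unless that extension proves the excluded middle (Theorem 2).
- Suppose instead that the theory is simply typed, and that its rules are orthogonal with logic-free first-order left-hand sides. Kuroda's translation can then produce the excluded middle from a rule that did not imply it (Proposition 2). With one more double negation on each connective and quantifier, the translated theory always has the disjunction and existence properties (Theorem 3).

These results do not contradict the theorems of [Tra24a]. They show that Property 3 cannot be added to them in general, and they give a class of theories for which a modified translation has it.

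**Outline of the paper.** Section 2 fixes the encoding and the notion of translation. Section 3 constructs the rules and proves the impossibility result. Section 4 treats first-order left-hand sides.

## 2 Theories and Translations in the λΠ-Calculus Modulo Theory

This section recalls what we need from [Tra24a], and defines the translations and models that we consider.

### 2.1 The Encoding of Higher-Order Logic

Terms are built from constants, variables, $\mathtt{TYPE}$ and $\mathtt{KIND}$ by dependent product, abstraction and application. Typing is that of the λΠ-calculus, with conversion $\equiv$ generated by $\beta$-reduction and the rewrite rules. A signature and a rewrite system form a *theory* when reduction is confluent on all terms and the rules preserve types. A theory is *terminating* when its well-typed terms are strongly normalizing.

The encoding of higher-order logic has five *sort constants*:

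$$Set:\mathtt{TYPE}\qquad El:Set\to\mathtt{TYPE}\qquad {\rightsquigarrow}:Set\to Set\to Set\qquad o:Set\qquad Prop:\mathtt{TYPE}.$$

Terms of type $Set$ are called sorts. The other constants of the encoding are its *logical constants*:

- $Prf:Prop\to\mathtt{TYPE}$,
- the connectives $\top,\bot,\neg,\wedge,\vee,\Rightarrow,\Leftrightarrow$,
- the quantifiers $\forall,\exists$, of type $Q:=\Pi s:Set.\ (El\ s\to Prop)\to Prop$,
- one constant for each rule of natural deduction.

With the intuitionistic rules, this signature is $\Sigma^i_{HOL}$. Adding $\mathsf{pem}:\Pi p:Prop.\ Prf\,(p\vee\neg p)$ gives $\Sigma^c_{HOL}$. The rewrite system $\mathcal R_{HOL}$ is

$$El\ (x\rightsquigarrow y)\hookrightarrow El\ x\to El\ y\qquad El\ o\hookrightarrow Prop\qquad p\Leftrightarrow q\hookrightarrow(p\Rightarrow q)\wedge(q\Rightarrow p).$$

The natural deduction constants have no rewrite rules, so termination is not a statement about cut elimination.

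A *user theory* $\mathcal T$ adds constants $\Sigma_{\mathcal T}$ and rules $\mathcal R_{\mathcal T}$. We write $\mathcal T^i$ and $\mathcal T^c$ for the results of adding them to the intuitionistic and to the classical encoding. A term is *logic-free* when it contains no logical constant. A user theory is logic-free when the types of its constants and both sides of its rules are. Such a theory has no axioms, since it never mentions $Prf$.

An *object type* is $Prop$, or $El\ \sigma$, or $\Pi x:A.\ B$ where $B$ is an object type and $A$ is $Set$ or an object type. In Section 3, every user constant has type $Set$ or an object type, and every user rule rewrites a term of type $Prop$ headed by a user constant. Such theories are *encoded in higher-order logic* in the sense of [Tra24a, Definition 2].

A theory *proves* $P$ when $Prf\ P$ is inhabited. We present such proofs in ordinary natural deduction. We write $t\doteq u$ for the Leibniz equality $\forall X.\ X\,t\Rightarrow X\,u$.

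### 2.2 Translations as Morphisms

We use the usual notion of signature morphism [HST94], extended to rewrite rules.

**Definition 1 (Morphism).** A *morphism* $\mu$ from a theory $\mathcal S$ to a theory $\mathcal S'$ replaces each constant of $\mathcal S$ by a closed term, so that in $\mathcal S'$:

- $\vdash\mu(c):\mu(A)$ for each constant $c:A$ of $\mathcal S$,
- $\mu(\ell)\equiv\mu(r)$ for each rule $\ell\hookrightarrow r$ of $\mathcal S$.

It is *sort-preserving* when it fixes the five sort constants.

A morphism commutes with substitution and preserves conversion. By induction on derivations, it therefore preserves typing judgments.

Kuroda's translation sends $Prf$ to $\lambda p.\ Prf\,(\neg\neg p)$, sends $\forall$ to $\lambda s.\lambda p.\ \forall\ s\ (\lambda z.\ \neg\neg(p\ z))$, and sends each natural deduction constant to an intuitionistic proof term. It fixes all other constants. The theory $\mathcal T^{Ku}$ consists of the intuitionistic encoding and the translated user constants and rules. Kuroda's translation is thus a sort-preserving morphism from $\mathcal T^c$ to $\mathcal T^{Ku}$ [Tra24a, Lemma 3 and Theorem 1].

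### 2.3 Standard Models

In a *standard model*, types denote sets and products denote sets of all dependent functions. The type $Set$ denotes the set of non-empty members of $V_{\omega+\omega}$, with $El$ the identity and $\rightsquigarrow$ the function space. Both $o$ and $Prop$ denote $\{0,1\}$, and the connectives and quantifiers have their usual meaning. Finally, $Prf\ 1$ is a singleton and $Prf\ 0$ is empty.

The user constants must be given values such that the two sides of each rule agree, for all values of its variables. By confluence and type preservation, convertible well-typed terms then have the same value. Hence, if $\mathcal T$ has a standard model, $\mathcal T^c$ does not prove $\bot$.

## 3 Classical Logic from Logic-Free Rewrite Rules

We first show that every logic-free equation can be imposed by an orthogonal and terminating rule. We then express the classical axioms by such equations.

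### 3.1 From Equations to Rewrite Rules

**Definition 2 (Specification).** A *specification* $\mathcal E$ consists of finitely many constants and finitely many equations $\Delta\vdash t=u$. The types of the constants, and of the variables of $\Delta$, are $Set$ or logic-free object types. The terms $t$ and $u$ are logic-free, and have type $Prop$ in the context $\Delta$ modulo $\mathcal R_{HOL}$.

Let $K:=Prop\to Prop\to Prop\to Prop$.

**Definition 3 (Theory of a specification).** The user theory $\mathcal T_{\mathcal E}$ contains the constants of $\mathcal E$ and a new constant $a:Prop$. For each equation $E=(\Delta\vdash t=u)$, with variables $\vec x$, it contains a new constant

$$Z_E:Prop\to Q\to K\to\Pi\Delta.\ Prop$$

and the rule

$$Z_E\ a\ G\ k\ \vec x\ \hookrightarrow\ G\ o\ \Big(\lambda y:Prop.\ k\ y\ u\ \big(G\ o\ (\lambda y:Prop.\ k\ y\ t\ (Z_E\ y\ G\ k\ \vec x))\big)\Big).$$

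This theory is logic-free. The rule asks for a fixed point of the composite of two operators, one built from $t$ and one from $u$. If $t=u$, the composite is a square, and every square has a fixed point on $\{0,1\}$. In general, suitable parameters turn the fixed-point equation into Curry's paradox with conclusion $t\doteq u$.

**Lemma 1 (The rule is satisfiable).** *Every standard model of the constants of $\mathcal E$ that satisfies the equations extends to a standard model of $\mathcal T_{\mathcal E}$.*

*Proof.* Give $a$ any value. For values of $G,k,\vec x$, define $\theta:\{0,1\}\to\{0,1\}$ by $\theta(v):=G\ o\ (\lambda y.\ k\ y\ t\ v)$. Let $Z_E\ y\ G\ k\ \vec x:=\theta^2(0)$ for both values of $y$. Since $t$ and $u$ have the same value, the right-hand side of the rule has value $\theta^4(0)$. Each of the four functions on $\{0,1\}$ satisfies $\theta^3=\theta$, so $\theta^4(0)=\theta^2(0)$. ∎

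**Lemma 2 (The rule imposes the equation).** *For each equation $\Delta\vdash t=u$ of $\mathcal E$, the theory $\mathcal T^i_{\mathcal E}$ proves $t\doteq u$ in the context $\Delta$.*

*Proof.* Let $C:=(t\doteq u)$ and $h:=\lambda w.\lambda v.\ C\vee((t\doteq w)\Leftrightarrow v)$. The formula $h\ w\ v$ respects equivalence in $v$. We instantiate the rule with

$$G:=\exists\qquad\qquad k:=\lambda y.\lambda w.\lambda v.\ (y\doteq a)\wedge h\ w\ v$$

and we put $z:=Z_E\ a\ G\ k\ \vec x$.

For any predicate $B$, the formula $\exists y.\ (y\doteq a)\wedge B\ y$ is equivalent to $B\ a$. The inner application of $G$ is therefore equivalent to $h\ t\ z$, and hence to $C\vee z$. The whole right-hand side is equivalent to

$$h\ u\ (C\vee z),\quad\text{that is}\quad C\vee\big(C\Leftrightarrow(C\vee z)\big).$$

This formula is equivalent to $z\Rightarrow C$. As $z$ is convertible to the right-hand side, we have proved $z\Leftrightarrow(z\Rightarrow C)$. The forward implication gives $z\Rightarrow C$. The backward implication then gives $z$, and $C$ follows. ∎

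An equation $t=u$ between terms of type $El\ \sigma$ will stand for $X\,t=X\,u$, with an extra variable $X:El\ \sigma\to Prop$. Lemma 2 then gives $X\,t\Rightarrow X\,u$ for every $X$, which is $t\doteq u$.

### 3.2 Confluence and Termination

A rewrite system is *orthogonal* when it is left-linear and has no overlaps.

**Lemma 3.** *$\mathcal T^i_{\mathcal E}$ and $\mathcal T^c_{\mathcal E}$ are theories, and their rewrite system is orthogonal.*

*Proof.* The left-hand sides, including those of $\mathcal R_{HOL}$, are linear and do not overlap. They contain no abstraction and no applied variable. Together with $\beta$, the rules form an orthogonal combinatory reduction system, and such systems are confluent [KOR93].

Confluence makes products injective, so we may invert typing. If an instance of $Z_E\ a\ G\ k\ \vec x$ has type $A$, then $A\equiv Prop$, and the terms substituted for $G,k,\vec x$ have their declared types. The same instance of the right-hand side then has type $A$. The argument for $\mathcal R_{HOL}$ is identical. ∎

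The rule would loop if $G\ o$ could apply its argument to $a$. The polymorphic type of $G$ prevents this. We prove it by reducibility, in the style of [Geu95, Dow17]. The following construction works for any theory whose user constants have type $Set$ or an object type, and whose user rules rewrite terms of type $Prop$.

Let $SN$ be the set of strongly normalizing terms, typed or not. A constant is *inert* when it occurs in no left-hand side.

**Definition 4 (Saturated sets).** A set $S\subseteq SN$ is *saturated* when:

- $h\ \vec v\in S$ whenever $h$ is a variable or an inert constant, and $\vec v\in SN$,
- $(\lambda x:A.\ t)\ u\ \vec v\in S$ whenever $t[x\leftarrow u]\ \vec v\in S$ and $A,u\in SN$.

We write $SAT$ for the set of saturated sets. As usual, $SAT$ contains $SN$, and it is closed under non-empty intersections and under

$$S\Rrightarrow S':=\{t\mid t\ u\in S'\text{ for all }u\in S\}.$$

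The rewrite rules do not affect these facts, because each is headed by a non-inert constant.

Let $\mathbf 1$ be a singleton, and identify $X\to\mathbf 1$ with $\mathbf 1$. To each well-typed type, type family or kind $A$ we associate a set $V(A)$:

$$V(Set)=V(\mathtt{TYPE})=V(\mathtt{KIND})=SAT\qquad V(\Pi x:A.\ B)=V(A)\to V(B)$$

$$V(\lambda x:A.\ B)=V(B\ t)=V(B)\qquad V(h)=\mathbf 1\ \text{ for any other constant or variable }h.$$

The calculus never binds a variable that stands for a type family. Hence $V$ is invariant under substitution for bound variables. It is also invariant under reduction, and so under conversion of well-typed terms.

Let $\Gamma\vdash t:A$, and let $\xi(x)\in V(B)$ for each $x:B$ in $\Gamma$. We define a value $[\![t]\!]_\xi\in V(A)$. If $V(A)=\mathbf 1$, there is no choice. Otherwise, variables, abstractions and applications are interpreted set-theoretically, and

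$$[\![\Pi x:B.\ B']\!]_\xi:=[\![B]\!]_\xi\Rrightarrow\bigcap_{v\in V(B)}[\![B']\!]_{\xi[x:=v]}\qquad[\![El]\!](S):=S\qquad[\![\rightsquigarrow]\!](S)(S'):=S\Rrightarrow S'.$$

The remaining constants, as well as $\mathtt{TYPE}$ and $\mathtt{KIND}$, denote $SN$ or the constant function with value $SN$. A constant $c:A$ is *reducible* when $c\in[\![A]\!]$.

**Lemma 4 (Adequacy).** *Let $\Gamma\vdash t:A$, where every constant occurring in $t$ is reducible. If $\sigma(x)\in[\![B]\!]_\xi$ for each $x:B$ in $\Gamma$, then $t\sigma\in[\![A]\!]_\xi$.*

*Proof.* By induction on terms, $[\![t[x\leftarrow u]]\!]_\xi=[\![t]\!]_{\xi[x:=[\![u]\!]_\xi]}$. Values are therefore invariant under $\beta$. They are invariant under the two rules for $El$ by definition. The other rules rewrite terms of type $Prop$, and $V(Prop)=\mathbf 1$. By confluence and type preservation, convertible well-typed types have the same value.

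We now use induction on the derivation.

- Variables and constants are covered by the hypotheses, and $\mathtt{TYPE}\in SN$.
- For a product, both components are in $SN$ by induction, where the bound variable is substituted by itself.
- For an abstraction, the annotation is in $SN$ by induction. We conclude by the induction hypothesis on the body and the second clause of Definition 4.
- For an application $t\ u$, we take the member $v=[\![u]\!]_\xi$ of the intersection and use the substitution equation.
- For a conversion, the two types have the same value. ∎

**Proposition 1 (Termination).** *$\mathcal T^i_{\mathcal E}$ and $\mathcal T^c_{\mathcal E}$ are terminating.*

*Proof.* By Lemma 4 with the identity substitution, it suffices to show that all constants are reducible.

Inert constants belong to every saturated set. The constants $a$, $o$ and $\rightsquigarrow$ head no rule, so they give terms of $SN$ when applied to terms of $SN$. If $p,q\in SN$, then $(p\Rightarrow q)\wedge(q\Rightarrow p)\in SN$, and so $(p\Leftrightarrow q)\in SN$. If $s\in SN$, then $El\ s\in SN$, by induction on $s$ along the union of reduction and the strict subterm relation.

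It remains to treat $Z_E$. Take $w\in SN$, $G\in[\![Q]\!]$, $k\in[\![K]\!]$, and $\sigma$ as in Lemma 4 for the context $\Delta$. We must show that $Z_E\ w\ G\ k\ \vec x\sigma\in SN$.

All the arguments are in $SN$, so an infinite reduction would eventually apply the rule at the root. The result would be a reduct of the right-hand side instantiated with $G,k,\sigma$. It is therefore enough to show that this instance is in $SN$.

The terms $t$ and $u$ contain only constants already shown to be reducible, so $t\sigma,u\sigma\in SN$ by Lemma 4. Consider

$$N:=\{v\in SN\mid v\text{ does not reduce to }a\}.$$

This set is saturated. The first clause holds because $a$ is not inert, and the second holds by confluence because $a$ is normal.

For $v\in N$, no reduct of $Z_E\ v\ G\ k\ \vec x\sigma$ is a redex at the root, so this term is in $SN$. It follows that

$$L:=\lambda y:Prop.\ k\ y\ t\sigma\ (Z_E\ y\ G\ k\ \vec x\sigma)\quad\text{belongs to}\quad N\Rrightarrow SN.$$

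Now

$$[\![Q]\!]=SN\Rrightarrow\bigcap_{S\in SAT}\big((S\Rrightarrow SN)\Rrightarrow SN\big).$$

Choosing $S=N$, we obtain $G\ o\ L\in SN$. Then $\lambda y:Prop.\ k\ y\ u\sigma\ (G\ o\ L)$ belongs to $SN\Rrightarrow SN$. Choosing $S=SN$ for the outer occurrence of $G$ completes the proof. ∎

### 3.3 The Classical Axioms as Equations

The identity $f\,(f\,(f\,x))=f\,x$ on the Booleans is known as Kaminski's equation (see [KS08]). On the type of propositions, it forces two-valuedness.

**Lemma 5.** *In intuitionistic higher-order logic, assume $f\,(f\,(f\,x))\doteq f\,x$ for all $f:Prop\to Prop$ and $x:Prop$. Then the excluded middle holds, and so does propositional extensionality, $\forall p\,q.\ (p\Leftrightarrow q)\Rightarrow p\doteq q$.*

*Proof.* There are three steps.

- *Excluded middle.* Let $C:=p\vee\neg p$ and $f:=\lambda q.\ \neg q\Rightarrow C$. Then $f\,\bot$ is equivalent to $C$, and $f\,q$ holds whenever $\neg\neg q$ does. Since $\neg\neg C$ holds, we obtain $f\,(f\,\bot)$, and then $f\,(f\,(f\,\bot))$. The equation gives $f\,\bot$, hence $C$. From now on we reason classically.

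- *If $M\,y\Leftrightarrow y$ for all $y$, then $M\,(M\,x)\doteq x$ for all $x$.* Let $f:=\lambda y.\ M\,((y\doteq x)\Leftrightarrow\neg x)$. The formula $f\,y$ is equivalent to $\neg x$ when $y\doteq x$, and to $x$ otherwise. By the equation, $f\,(f\,(f\,x))$ is equivalent to $f\,x$, hence to $\neg x$. This forces $f\,(f\,x)\doteq x$. In particular $x\doteq M\,w$ for some $w$, and so $M\,(M\,x)\doteq M\,(M\,(M\,w))\doteq M\,w\doteq x$.

- *Extensionality.* Suppose that $p$ and $q$ are true. For true $y$, the second step applied to $\lambda z.\ y\wedge z$ gives $y\wedge(y\wedge q)\doteq q$. Thus $M:=\lambda y.\ y\wedge(y\wedge q)$ sends every true proposition to $q$. The second step also applies to $M$, so $p\doteq M\,(M\,p)\doteq M\,q\doteq q$.

  Suppose that $p$ and $q$ are false. Then $\neg p\doteq\neg q$ by the previous case. The second step applied to $\lambda y.\ \neg\neg y$ gives $p\doteq\neg\neg\neg\neg p\doteq\neg\neg\neg\neg q\doteq q$. ∎

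For the other axioms we declare a sort $\iota$ and the constants below. They are polymorphic in the sorts $\alpha$ and $\beta$. We omit $El$ and the sort arguments.

$$\mathit{sel}:\alpha\to\alpha\to\beta\to\beta\to\beta\qquad \mathit{dif}:(\alpha\to\beta)\to(\alpha\to\beta)\to\alpha\qquad \mathit{inv}:(\alpha\to\beta)\to\beta\to\alpha$$

$$0:\iota\qquad \mathit{succ},\mathit{pred}:\iota\to\iota$$

We consider six equations. In (E1), $f:Prop\to Prop$ and $x:Prop$. The others are taken at their most general sorts, with the sort variables included in $\Delta$.

$$\begin{array}{ll}
\text{(E1)}\ \ f\,x=f\,(f\,(f\,x)) & \text{(E4)}\ \ f\,(\mathit{inv}\ f\ (f\,x))=f\,x\\
\text{(E2)}\ \ \mathit{sel}\ v\ v\ x\ y=x & \text{(E5)}\ \ \mathit{pred}\,(\mathit{succ}\ n)=n\\
\text{(E3)}\ \ \mathit{sel}\ (f\,(\mathit{dif}\ f\ g))\ (g\,(\mathit{dif}\ f\ g))\ f\ g=g\qquad & \text{(E6)}\ \ \mathit{sel}\ (\mathit{succ}\ n)\ 0\ x\ y=y
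\end{array}$$

Let $\mathcal B$ be the theory of the specification (E1) alone. Its only user rule is $(*)$. Let $\mathcal H$ be the theory of the specification (E1)–(E6).

**Theorem 1.** *The theories $\mathcal B$ and $\mathcal H$ are encoded in higher-order logic. They are logic-free, orthogonal and terminating, and they have standard models. Moreover:*

- *$\mathcal B^i$ proves the excluded middle and propositional extensionality.*
- *$\mathcal H^i$ also proves functional extensionality, the axiom $P\,x\Rightarrow P\,(\varepsilon\,P)$ at every sort for a definable operator $\varepsilon$, and the existence of an injective, non-surjective function on $\iota$.*

*Proof.* Orthogonality and termination are Lemma 3 and Proposition 1.

For the model, interpret $\iota,0,\mathit{succ},\mathit{pred}$ in the natural numbers. Let $\mathit{sel}\ v\ w\ x\ y$ be $x$ if $v=w$, and $y$ otherwise. Let $\mathit{dif}\ f\ g$ be a point where $f$ and $g$ differ, if there is one. Let $\mathit{inv}\ f\ y$ be a preimage of $y$, if there is one. The six equations hold, so Lemma 1 applies.

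By Lemma 2, the equations are provable as Leibniz equalities. Lemma 5 gives the first item. The second item is proved as follows.

- Suppose that $f\,x\doteq g\,x$ for all $x$, and let $d:=\mathit{dif}\ f\ g$. By (E2) and (E3), $f\doteq \mathit{sel}\ (f\,d)\ (f\,d)\ f\ g\doteq \mathit{sel}\ (f\,d)\ (g\,d)\ f\ g\doteq g$.
- Let $\varepsilon\,P:=\mathit{inv}\ P\ \top$. If $P\,x$ holds, then $P\,x\doteq\top$. By (E4), $P\,(\varepsilon\,P)\doteq P\,x$, so $P\,(\varepsilon\,P)$ holds.
- By (E5), $\mathit{succ}$ is injective. If $\mathit{succ}\ n\doteq0$, then (E2) and (E6) give $\top\doteq\bot$. ∎

### 3.4 No Sort-Preserving Translation Removes the Excluded Middle

Kuroda's translation fixes logic-free terms. Hence $\mathcal B^{Ku}=\mathcal B^i$ and $\mathcal H^{Ku}=\mathcal H^i$, and both theories prove the excluded middle. The next theorem shows that it does not help to translate the logic differently, to translate the user constants as well, or to choose another target theory.

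**Theorem 2.** *Let $\mathcal S$ be any theory containing $\Sigma^i_{HOL}$ and $\mathcal R_{HOL}$. If there is a sort-preserving morphism from $\mathcal B^c$ to $\mathcal S$, then $\mathcal S$ proves $\forall p.\ p\vee\neg p$ and propositional extensionality.*

*Proof.* Let $\mu$ be such a morphism. Define $\nu$ as $\mu$ on $a$ and $Z$, and as the identity on $\Sigma^i_{HOL}$. Since $\mu$ fixes the sort constants, $\mu$ and $\nu$ agree on logic-free terms.

The types of $a$ and $Z$, and both sides of $(*)$, are logic-free. So $\nu$ satisfies the conditions of Definition 1 for them. It satisfies the conditions for $\Sigma^i_{HOL}$ and $\mathcal R_{HOL}$ because $\mathcal S$ contains these. Hence $\nu$ is a morphism from $\mathcal B^i$ to $\mathcal S$.

We apply $\nu$ to the two proofs given by Theorem 1. Their statements contain no user constant, so $\nu$ fixes them. ∎

## 4 Rewrite Rules with First-Order Left-Hand Sides

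The rule $(*)$ relies on variables of function type, through which untranslated connectives enter it. This section studies what happens without such variables.

Throughout the section, we work directly in natural deduction for simple type theory modulo rewriting. Sorts are built by $\to$ from base sorts, including $o$, and $\Leftrightarrow$ is an abbreviation. A *simply typed theory* $\mathcal T$ has a set of constants, a set of closed axioms, and a set of rewrite rules. Formulas are identified modulo $\beta$ and the rules. The theory $\mathcal T^{Ku}$ is intuitionistic. It has the axioms $\neg\neg A^{Ku}$ and the rules $\ell^{Ku}\hookrightarrow r^{Ku}$, where $t^{Ku}$ replaces $\forall$ as in Section 2.2.

**Definition 5 (Algebraic theory).** A non-logical constant is *first-order* when all its arguments have base sorts. A simply typed theory is *algebraic* when its rules are orthogonal, and each left-hand side is a non-variable term built from fully applied first-order constants and variables of base sort.

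Variables of sort $o$ are allowed. The axioms are arbitrary. So are the right-hand sides, provided that their free variables occur on the left. Termination is not required.

### 4.1 Kuroda's Translation Can Create the Excluded Middle

The following rule adapts the terminating form of Russell's paradox due to Dowek and Werner [DW03].

**Proposition 2.** *There is a terminating algebraic theory $\mathcal T$, with one rule and no axioms, such that $\mathcal T^c$ is consistent, $\mathcal T^i$ does not prove the excluded middle, and $\mathcal T^{Ku}$ proves it.*

*Proof.* Take constants $a:o$ and $Y:o\to o\to o$, and a variable $p:o$. We abbreviate

$$C:=(\forall z{:}o.\ p)\Rightarrow p\qquad\qquad y\approx a\ :=\ \big(\exists X.\ X\,y\wedge(X\,a\Rightarrow C)\big)\Rightarrow C.$$

The rule is

$$Y\ a\ p\ \hookrightarrow\ \big(\exists y.\ y\approx a\wedge Y\ y\ p\big)\Rightarrow C.$$

- *Termination.* Lemma 3 holds for this rule with the same proof. In an instance of the right-hand side, reduction can only take place inside the copies of $p$. So $Y$ is reducible, and we conclude as in Proposition 1.

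- *The source theory.* Interpret the sorts as the full type hierarchy over a complete Heyting algebra. The formula $C$ has value $1$, so the right-hand side has value $1$. The rule is thus valid when $Y$ is constantly $1$. The two-element algebra shows that $\mathcal T^c$ is consistent. The three-element chain shows that $\mathcal T^i$ does not prove the excluded middle.

- *The translated theory.* The only occurrences of $\forall$ are in $C$. Up to $\beta$, the translated rule is the same rule with $C':=(\forall z.\ \neg\neg p)\Rightarrow p$ in place of $C$.

  The formula $a\approx a$ is provable. So, assuming $Y\,a\,p$, we can unfold it and use the witness $y:=a$ to obtain $C'$. This proves $Y\,a\,p\Rightarrow C'$.

  Next, assume $y\approx a$ and $Y\,y\,p$. The witness $X:=\lambda y.\ Y\,y\,p$ gives $C'$. This proves the right-hand side of the rule, that is $Y\,a\,p$.

  Hence $C'$ holds for every $p$, which is double-negation elimination. ∎

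### 4.2 A Variant That Is Constructive on Algebraic Theories

Unlike the obstruction of Theorem 2, this one can be removed. We use doubly negated connectives in the style of Kolmogorov, as in [AH13, Dow15].

**Definition 6.** The term $t^{Ko}$ is obtained from $t$ by replacing each connective or quantifier $c$ of arity $n$ by $\lambda x_1\ldots x_n.\ \neg\neg(c^{Ku}\,x_1\ldots x_n)$. The intuitionistic theory $\mathcal T^{Ko}$ has the axioms $\neg\neg A^{Ko}$ and the rules $\ell^{Ko}\hookrightarrow r^{Ko}$.

The formulas $\neg\neg(c^{Ko}\,\vec x)$ and $\neg\neg(c^{Ku}\,\vec x)$ are intuitionistically equivalent. The translated inference rules are therefore derivable, as they are for Kuroda's translation. Conversion is preserved too. So if $\mathcal T^c$ proves $A$, then $\mathcal T^{Ko}$ proves $\neg\neg A^{Ko}$.

**Theorem 3.** *Let $\mathcal T$ be an algebraic theory, and let $\vdash$ denote provability in $\mathcal T^{Ko}$. For all formulas $A,B$ and predicates $P$:*

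- *if $\vdash A\vee B$, then $\vdash A$ or $\vdash B$,*
- *if $\vdash\exists\,P$, then $\vdash P\,t$ for some term $t$, possibly open.*

*In particular, if $\mathcal T$ has a standard model, then $\mathcal T^{Ko}$ does not prove the excluded middle. The same conclusions hold for $\mathcal T^{Ku}$ when the right-hand sides are logic-free.*

*Proof.* We may assume that $\mathcal T^{Ko}$ is consistent. We use Friedman's form of the Kleene slash [Fri73, LS86]. The difficulty is to make it validate the rewrite rules, for which we use semantic labelling [Zan95].

Let $\Lambda_\sigma$ be the set of possibly open terms of sort $\sigma$, modulo the conversion of $\mathcal T^{Ko}$. We construct sets $D_\sigma$, with maps $\pi:D_\sigma\to\Lambda_\sigma$ and $s:\Lambda_\sigma\to D_\sigma$ such that $\pi(s(t))=t$.

*Base sorts.* Consider a many-sorted first-order signature whose sorts are the elements of the sets $\Lambda_b$, for $b$ a base sort. It has two constants $t^+$ and $t^-$ of each sort $t$. For each first-order constant $F$ and all suitable $t_1,\ldots,t_n$, it has a symbol $F_{t_1\ldots t_n}$ with argument sorts $t_1,\ldots,t_n$ and result sort $F\,t_1\ldots t_n$.

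Let $\ell\hookrightarrow r$ be a rule of $\mathcal T$, where we may take $r$ to be $\beta$-normal. Let $\theta$ assign an element of $\Lambda_b$ to each variable of $\ell$ of sort $b$. For a $\beta$-normal term $v$ of base sort whose free variables occur in $\ell$, we define a first-order term $v_\theta$ of sort $v^{Ko}\theta$:

- if $v$ is a variable $x$, then $v_\theta$ is $x$, with sort $\theta(x)$,
- if $v=F\,v_1\ldots v_n$ with $F$ first-order, then $v_\theta$ is the appropriately labelled $F$ applied to the terms $(v_i)_\theta$,
- otherwise, $v_\theta:=(v^{Ko}\theta)^+$.

In the last case, the head of $v$ is a logical constant or a constant that is not first-order, because the free variables have base sorts.

The rules $\ell_\theta\to r_\theta$ are well sorted and left-linear. Erasing labels turns an overlap between them into an overlap in $\mathcal T$, which can only be that of a rule with itself at the root. In that case the labels determine $\theta$, so the two labelled rules coincide. The labelled system is thus orthogonal, hence confluent. The constants $t^+$ and $t^-$ are normal, so they are not convertible.

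Let $D_b$ be the set of closed labelled terms with sort in $\Lambda_b$, modulo this system. Let $\pi$ return the sort, and let $s(t):=t^+$. We call $d\in D_o$ *true* when $\vdash\pi(d)$ and $d\neq\pi(d)^-$. Thus $t^+$ is true exactly when $\vdash t$, and $t^-$ is never true.

*Function sorts.* Let $D_{\sigma\to\tau}$ be the set of pairs $(t,\varphi)$ with $t\in\Lambda_{\sigma\to\tau}$ and $\varphi:D_\sigma\to D_\tau$, such that $\pi(\varphi(d))=t\ \pi(d)$ for all $d$. We put

$$\pi(t,\varphi):=t\qquad(t,\varphi)\cdot d:=\varphi(d)\qquad s(t):=\big(t,\ d\mapsto s(t\ \pi(d))\big).$$

*Interpretation.* Each constant $c$ denotes an element whose image under $\pi$ is $c$. A first-order constant acts by its labelled symbols. Any other non-logical constant $c$ denotes $s(c)$, and so do $c=\top,\bot,\neg$.

For $c$ among $\wedge,\vee,\Rightarrow,\forall,\exists$, let $t:=c\ \pi(\vec d)$. The value of $c$ at $\vec d$ is $t^+$ if the condition below holds, and $t^-$ otherwise.

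| Constant | Condition |
|---|---|
| $\wedge$ | $d_1$ and $d_2$ are true |
| $\vee$ | $d_1$ or $d_2$ is true |
| $\Rightarrow$ | if $d_1$ is true, then so is $d_2$ |
| $\forall$ | $d\cdot e$ is true for all $e$ |
| $\exists$ | $d\cdot e$ is true for some $e$ |

For an environment $\rho$, write $t[\pi\rho]$ for the result of substituting $\pi(\rho(x))$ for each free variable $x$ of $t$. Application is interpreted by $\cdot$, and

$$[\![\lambda x.\,t]\!]_\rho:=\big((\lambda x.\,t)[\pi\rho],\ d\mapsto[\![t]\!]_{\rho[x:=d]}\big).$$

By induction, $\pi([\![t]\!]_\rho)=t[\pi\rho]$, and the interpretation commutes with substitution. So it validates $\beta$.

*The rules are valid.* Let $\theta:=\pi\rho$. We claim that $[\![v^{Ko}]\!]_\rho$ is the value of $v_\theta$ at $\rho$. The first two cases of the definition of $v_\theta$ are immediate by induction. In the third case, $v^{Ko}$ is $\beta$-convertible to a term headed by $\neg$, or by a non-logical constant that is not first-order. Such a head $c$ denotes $s(c)$, so the term denotes $s(v^{Ko}\theta)$, as required.

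It follows that $[\![\ell^{Ko}]\!]_\rho=[\![r^{Ko}]\!]_\rho$ for all $\rho$. Convertible terms therefore have the same denotation.

*Soundness.* Suppose that $\Gamma\vdash A$, and that the formulas of $\Gamma$ are true under $\rho$. Substitution and cut give $\vdash A[\pi\rho]$. We show that $[\![A]\!]_\rho$ is true, by induction on the derivation. Hypotheses and conversions are immediate.

- For the introduction of $\wedge,\vee,\Rightarrow,\forall,\exists$, the induction hypothesis gives the condition in the table. The conclusion denotes $(A[\pi\rho])^+$, which is true.
- For their elimination, the major premise is true, so its condition holds. The conclusion follows from this condition and the induction hypotheses on the minor premises.
- For the introduction of $\top$ or $\neg$, and for an axiom, the conclusion is $\top$ or a negation. It denotes $s(A[\pi\rho])$, which is true.
- For the elimination of $\neg$ or $\bot$, true premises would give $\vdash\bot$, contrary to consistency.

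*Conclusion.* Take $\rho(x):=s(x)$. If $\vdash A\vee B$, then $[\![A]\!]_\rho$ or $[\![B]\!]_\rho$ is true, so $\vdash A$ or $\vdash B$. If $\vdash\exists\,P$, then $[\![P]\!]_\rho\cdot e$ is true for some $e$, so $\vdash P\ \pi(e)$.

A standard model of the axioms and rules of $\mathcal T$ is also a model of $\mathcal T^{Ko}$, since $c$ and $c^{Ko}$ have the same value in it. For a variable $p$, neither $p$ nor $\neg p$ is then provable, so $p\vee\neg p$ is not provable.

Finally, the additional double negations were only used for logical constants occurring in right-hand sides. If there are none, the proof applies to $\mathcal T^{Ku}$. ∎

**Example 1 (Function variables cannot be allowed).** Consider the simply typed rule

$$Z\ h\ f\ x\ \hookrightarrow\ h\ (f\,(f\,(f\,x)))\ \big(h\ (f\,x)\ (Z\ h\ f\ x)\big)$$

with $h:o\to o\to o$, $f:o\to o$ and $x:o$. It is orthogonal and logic-free, though not terminating. It has a standard model, as in Lemma 1, with $\theta:=h\ (f\,x)$. Taking for $h$ the term used in Lemma 2 yields (E1), and so the excluded middle. Since $Ko$ fixes this rule, Theorem 3 fails once left-hand sides may contain variables of sorts $o\to o$ and $o\to o\to o$.

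**Example 2 (Two presentations of the same axioms).** State extensionality, choice and infinity as axioms of a simply typed theory without rewrite rules. By Theorem 3, its Kuroda translation has the disjunction and existence properties and does not prove the excluded middle. Now impose the same principles by the rules of $\mathcal H$. By Theorem 1, the Kuroda translation proves all of them, and the excluded middle, in untranslated form.

## 5 Conclusion

Kuroda's translation puts a double negation in front of each axiom, but it cannot put one in front of a conversion. We have shown that this gap is enough to recover classical logic from a single orthogonal and terminating rule without logical symbols, and that no sort-preserving morphism closes it. The absence of $\mathsf{pem}$ from a Dedukti development therefore does not certify that it is constructive, even together with confluence, termination and the absence of axioms. For simply typed algebraic theories, a Kolmogorov-style translation does guarantee the disjunction and existence properties.

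**Future work.** The rule $(*)$ terminates but has a variable of polymorphic type, while the rule of Example 1 is simply typed but does not terminate. We do not know whether a logic-free system with a standard model can imply the excluded middle while being simply typed, orthogonal and terminating at once. We have not extended Theorem 3 to polymorphic theories or to confluent systems with overlaps.

**Related work.** The closest construction is that of Dowek and Werner [DW03], who obtain a terminating rule from Russell's paradox by moving the recursive occurrence under a quantifier and an equality guard. Hermant [Her05] studied variants with other conclusions. We borrow this device. In $(*)$, however, the quantifier and the guard are rule variables, polymorphism ensures termination, and squaring ensures classical satisfiability for all their values. The paradox of non-strictly positive types [CP90] also draws logical content from computation rules, but it yields a contradiction. Double-negation translations of first-order rewrite systems appear in [DW03, AH13], where they serve to prove classical cut elimination. The negative results of [BR14, Tra24b] concern the soundness and the reversibility of particular translations. Theorem 2 concerns the strength of the target theory, and it applies to all sort-preserving morphisms.
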